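# REALIZING EVERY DOMINANCE-CONSISTENT RANKING BY A LEAST DISTANCE MEASURE IN DEA: TWO COMMON VARIABLES ARE NECESSARY AND SUFFICIENT UNDER VARIABLE RETURNS TO SCALE

Claude

*Autonomous unpublished manuscript*

**Abstract** Ando, Kai, Maeda and Sekitani showed that the least $p$-norm distance to the strongly efficient frontier is not monotonic, and they modified it into a weakly monotonic measure. This paper determines which rankings the modified measure can produce when the ranked units tie on two variables. Take finitely many distinct units with positive data, append two variables that equal 1 for all of them, and choose any strict ranking consistent with dominance. Under variable returns to scale, suitable additional units make the modified measure and its unit invariant version produce this ranking, while the unmodified measure produces any prescribed strict ranking. The rankings can be prescribed independently on finitely many disjoint closed intervals of $p$. Under constant returns to scale, the same holds with two appended inputs and two appended outputs. For the unweighted modified measure, one appended variable is insufficient for every $p$. For finite $p$, this measure is strictly monotonic for changes in all but one of the variables, but not always for changes in all but two.

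**Keywords:** DEA, least distance, monotonicity, ranking

## 1. Introduction

Data Envelopment Analysis (DEA) compares each Decision Making Unit (DMU) with an efficient frontier, and the resulting scores are often used to rank the DMUs. An axiom on an inefficiency measure tells the user what such a ranking guarantees. Weak monotonicity, for example, guarantees that no DMU is placed above a DMU that dominates it.

Classical measures guarantee more. The inefficiency scores of the additive model and of RAM [6] are concave functions on the production possibility set. So is Briec's least distance [5] to the weakly efficient frontier. These measures never place a DMU above two others whose average dominates it.

The least distance to the strongly efficient frontier gives a closest efficient target [4], but it behaves worse as a score. Pastor and Aparicio [10] found a violation of monotonicity for a Euclidean measure. Ando et al. [1] gave a counterexample for all $p$-norms. They then restored weak monotonicity by measuring the distance from the region dominated by the DMU. We denote the unmodified measure by $\bar f^p$ and the modified one by $\hat f^p$. The dependence of rankings on $p$ is listed in [1] as a topic for further study.

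Later studies obtain monotonicity by changing or restricting the model. Fukuyama et al. [7] introduce trade-offs into the dominated region. Aparicio and Pastor [3], Sekitani and Zhao [12], and Hori and Sekitani [8] work on extended production possibility sets. Ando et al. [2] identify special classes of models in which the least distance is monotonic.

What does a ranking by $\hat f^p$ guarantee beyond weak monotonicity? The present study answers this question for DMUs that share the values of a few variables, which we call *common variables*. The other DMUs in the data set may be chosen freely. The results are as follows.

- With two common variables under variable returns to scale (VRTS), $\hat f^p$ can produce every strict ranking consistent with dominance. On the same data, $\bar f^p$ can produce any strict ranking at all. Both rankings can be chosen anew on each of finitely many disjoint closed intervals of $p$. The result covers the unit invariant measures. It also holds under constant returns to scale (CRTS) with two common inputs and two common outputs (Proposition 3.3).
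- With at most one common variable, some ranking consistent with dominance is impossible for the unweighted $\hat f^p$. This holds for every $p$ and every number of remaining variables (Proposition 4.2).
- For finite $p$, the unweighted $\hat f^p$ is strictly monotonic when all but at most one of the variables change strictly (Proposition 4.1). This strengthens Proposition 3.1 of [1], and it fails when two variables are excepted.

The counterexamples in [1, 10] exhibit individual reversals, whereas Proposition 3.3 describes all the strict rankings that can occur. The question is modeled on Saari's [11] description of the rankings produced by different positional voting rules, although the proofs are unrelated. Kerstens et al. [9] study empirically how the direction vector of a shortage function affects rankings. We know of no earlier description of the attainable rankings for least distance measures.

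Section 2 defines the measures and gives a small example. Section 3 constructs data with prescribed rankings. Section 4 treats fewer common variables, and Section 5 concludes.

## 2. Least Distance Based Inefficiency Measures and Their Rankings

We write an activity with inputs $x\in R^N$ and outputs $y\in R^M$, where $N,M\ge1$, as $z=(-x,y)\in R^n$, $n=N+M$. Larger coordinates are thus better. The activity is *positive* if $x>0$ and $y>0$. We say that $z$ *dominates* $z'$ if $z\ge z'$ and $z\ne z'$. The symbols $\mathbf 1$, $e_l$ and $z^+$ denote the all-ones vector, the $l$-th unit vector and the componentwise positive part of $z$.

A finite set $S$ of DMUs with positive activities generates the production possibility set

$$T=\operatorname{conv}S-R^n_+\quad\text{(VRTS)},\qquad T=\operatorname{cone}S-R^n_+\quad\text{(CRTS)}.$$

The strongly efficient frontier $E$ consists of the points of $T$ that no point of $T$ dominates. We use three standard facts.

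- For $z\in T$, the set $\{z'\in T\mid z'\ge z\}$ is compact and meets $E$.
- Every point of $E$ is a convex combination (under CRTS, a conical combination) of members of $S$.
- The frontier $E$ is a finite union of polyhedra, so the minima below are attained.

For $p\in[1,\infty]$ and $z\in T$, the measures of [1] are

$$\bar f^p(z)=\min\{\|u-z\|_p\mid u\in E\},\tag{2.1}$$

$$\bar f^p_{xy}(z)=\min\{\|u-z\|_p\mid u\in E,\ u\ge z\},\tag{2.2}$$

$$\hat f^p(z)=\min\{\|u-\hat z\|_p\mid u\in E,\ \hat z\le z\}=\min\{\|(u-z)^+\|_p\mid u\in E\}.\tag{2.3}$$

An optimal $u$ is called a *target*. For positive $z$, dividing the $l$-th coordinate inside each norm by $|z_l|$ gives the unit invariant measures $\bar f^{wp}$, $\bar f^{wp}_{xy}$ and $\hat f^{wp}$. We put

$$\hat{\mathcal F}^p=\{\hat f^p,\hat f^{wp}\},\qquad \bar{\mathcal F}^p=\{\bar f^p,\bar f^{wp},\bar f^p_{xy},\bar f^{wp}_{xy}\}.$$

The two measures in $\hat{\mathcal F}^p$ are weakly monotonic, that is, $z\ge z'$ implies $f(z)\le f(z')$ [1, Propositions 3.1 and 3.3].

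A *ranking* of activities $z_1,\dots,z_L$ is a permutation $\pi$ of $\{1,\dots,L\}$, where $\pi(i)$ is the place of $z_i$ and place 1 is the best. A measure $f$ *realizes* $\pi$ if $\pi(i)<\pi(j)$ implies $f(z_i)<f(z_j)$. A ranking is *admissible* if $\pi(i)<\pi(j)$ whenever $z_i$ dominates $z_j$. A weakly monotonic measure can realize only admissible rankings.

A measure that is both concave and weakly monotonic satisfies a further rule:

$$\tfrac12(z+z')\ge z''\ \Longrightarrow\ f(z'')\ge\min\{f(z),f(z')\}.\tag{2.4}$$

Table 1 shows that $\hat f^p$ does not.

**Table 1: Four DMUs with two common outputs (VRTS)**

| DMU | $x_1$ | $x_2$ | $y_1$ | $y_2$ | $\hat f^p$ |
|---|---|---|---|---|---|
| 1 | 6 | 6 | 2 | 2 | $0$ |
| 2 | 2 | 2 | 1 | 4 | $0$ |
| 3 | 2 | 2 | 1 | 1 | $2^{1/p}$ |
| 4 | 6 | 6 | 1 | 1 | $2^{1/p}$ |
| 5 | 2 | 9 | 1 | 1 | $\lVert(3,1,1)\rVert_p$ |
| 6 | 9 | 2 | 1 | 1 | $\lVert(3,1,1)\rVert_p$ |

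DMU 2 dominates DMUs 3–6, so $E$ lies in the segment joining DMUs 1 and 2. Both end points are efficient, since each is the only maximizer of one output. A point of the segment has inputs $(6-4\lambda)\mathbf 1$ and outputs $(2-\lambda,2+2\lambda)$, where $\lambda\in[0,1]$. It requires each of DMUs 3–6 to raise its outputs by $(1-\lambda,1+2\lambda)$, a vector whose norm is at least $2^{1/p}$. It also requires DMUs 5 and 6 to reduce one input by $3+4\lambda$. Hence $\lambda=0$ is optimal, which gives the last column.

The average of DMUs 5 and 6 dominates DMU 4, yet DMU 4 scores better than both. Moreover, DMUs 3 and 4 have equal scores although they differ in every input. This equality persists if the two inputs of DMUs 1–4 are replaced by any positive number of identical inputs. We have obtained the following.

**Proposition 2.1.** *Under VRTS and for every $p\in[1,\infty]$, the measure $\hat f^p$ can violate (2.4). For every $n\ge3$, it can give equal scores to activities $z\ge z'$ that differ in $n-2$ coordinates.*

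## 3. Realization of Arbitrary Rankings

Let $v_1,\dots,v_L\in R^m$ be distinct positive activities with at least one input and one output. Thus $m\ge2$, the first coordinate is an input, and the $m$-th coordinate is an output. We append common variables whose value is 1 for all these DMUs and write $z_i=(v_i,o)$. An entry of $o$ is $-1$ for an input and $1$ for an output. We consider two settings.

**(V)** VRTS with two common variables, each of which may be an input or an output. We put $\tilde a=a$ for $a\in R^2$, and $\sigma_p=1$.

**(C)** CRTS with two common inputs and two common outputs, so that $o=(-1,-1,1,1)$. We put $\tilde a=(a,a)$ for $a\in R^2$, and $\sigma_p=2^{1/p}$.

In both settings, $\|\tilde a\|_p=\sigma_p\|a\|_p$. The set $T$ is generated by $z_1,\dots,z_L$ and finitely many further DMUs with positive activities, which we call *reference DMUs*. Reference DMUs need not have the value 1 in the common variables.

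We first reduce the scores to norms of points in the plane. A finite set $A\subset R^2_{++}$ is *exposed* if every $a\in A$ is the unique maximizer over $A$ of a linear function with positive coefficients. Suppose that each $a\in A$ has an *owner* $i(a)\in\{1,\dots,L\}$ and is labeled either *visible* or *hidden*. Suppose also that every $i$ owns a visible point. Define

$$\hat\mu^p_i=\min\{\|a\|_p\mid v_{i(a)}\le v_i\},\qquad \bar\mu^p_i=\min\{\|a\|_p\mid i(a)=i,\ a\text{ visible}\}.$$

**Proposition 3.1.** *Assume (V) or (C), let $A$ be an exposed set with owners and labels as above, and let $0<\varepsilon<1$. There exist $\rho>0$ and $|A|(|A|+1)/2$ reference DMUs such that, for all $i$ and all $p\in[1,\infty]$,*

$$(1-\varepsilon)\sigma_p\rho\,\hat\mu_i^p\le f(z_i)\le\sigma_p\rho\,\hat\mu_i^p\qquad(f\in\hat{\mathcal F}^p),\tag{3.1}$$

$$(1-\varepsilon)\sigma_p\rho\,\bar\mu_i^p\le f(z_i)\le\sigma_p\rho\,\bar\mu_i^p\qquad(f\in\bar{\mathcal F}^p).\tag{3.2}$$

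*Proof.* **Step 1: The reference DMUs.** Choose $\gamma>0$ smaller than every output level of the $v_i$, and such that $2\gamma$ is smaller than every positive difference $v_{il}-v_{jl}$. Let $b_a=v_{i(a)}$ if $a$ is visible, and $b_a=v_{i(a)}-\gamma\mathbf 1$ if $a$ is hidden. The choice of $\gamma$ gives

$$b_a\le v_i+\gamma\mathbf 1\ \Longrightarrow\ v_{i(a)}\le v_i,\tag{3.3}$$

$$b_a=v_i\iff i(a)=i\text{ and }a\text{ is visible}.\tag{3.4}$$

Choose a positive activity $q\in R^m$ with $q>v_i$ and $q_m>2(v_{im}+\gamma)/\varepsilon$ for all $i$. These conditions define a nonempty open set, and $m\ge2$. We may therefore assume that $q$ lies on no line through two distinct points among the $b_a$ and the $v_i$. Hence there is $\delta\in(0,\gamma]$ such that

$$\|b-v_i\|_\infty\le\delta\text{ for some }b\in[b_a,q]\ \Longrightarrow\ b_a=v_i.\tag{3.5}$$

For a small $\rho>0$, the reference DMUs are

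$$u_a=(b_a,\ o+\rho\tilde a)\quad(a\in A),\qquad u_{aa'}=\Big(q,\ o+\rho\,\frac{\tilde a+\tilde a'}2\Big)\quad(\{a,a'\}\subset A,\ a\neq a').$$

They are positive activities when $\rho$ is small. Each $z_i$ is dominated by $u_a$ for a visible $a$ owned by $i$. The reference DMUs alone thus generate $T$.

**Step 2: The efficient frontier.** We show that every $u_a$ is efficient. Let $w\in R^2_{++}$ be such that $a$ uniquely maximizes $w\cdot a'$ over $a'\in A$. Suppose that $g\ge u_a$, where $g$ is a combination of reference DMUs. It suffices to show that $g=u_a$.

In (V), let $\ell(z)$ be the inner product of $w$ with the common coordinates of $z$. Among the reference DMUs, $\ell$ is maximized only by $u_a$. Since $\ell(g)\ge\ell(u_a)$, we have $g=u_a$.

In (C), let $z^{\rm in}$ and $z^{\rm out}$ be the common input and output coordinates of $z$, and put

$$\ell(z)=\beta\,w\cdot z^{\rm in}+w\cdot z^{\rm out},\qquad \beta=\frac{w\cdot(\mathbf 1+\rho a)}{w\cdot(\mathbf 1-\rho a)}>0.$$

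At a reference DMU with common part $o+\rho\tilde c$, the value of $\ell$ is $(1+\beta)\rho\,w\cdot(c-a)$. This is zero at $u_a$ and negative at all other reference DMUs. Since $\ell(g)\ge0$, we have $g=\alpha u_a$ for some $\alpha\ge0$. The vector $u_a$ has coordinates of both signs, so $\alpha u_a\ge u_a$ forces $\alpha=1$.

Next, write any $u\in E$ as a combination of reference DMUs. Suppose that two different DMUs $u_a$ and $u_{a'}$ have positive coefficients. Moving a small weight $t$ from each of them to $u_{aa'}$ changes $u$ by $t(2q-b_a-b_{a'},0)$. The new point dominates $u$, which is impossible. Consequently,

$$u=\alpha\,(b,\ o+\rho\tilde d),\qquad b=(1-\lambda)b_a+\lambda q,\qquad d=(1-\lambda)a+\lambda c,\tag{3.6}$$

where $a\in A$, $c\in\operatorname{conv}A$ and $\lambda\in[0,1]$. Here $\alpha=1$ in (V) and $\alpha\ge0$ in (C).

**Step 3: The upper bounds.** If $v_{i(a)}\le v_i$, then $(u_a-z_i)^+=(0,\rho\tilde a)$. If $a$ is visible and owned by $i$, then $u_a-z_i=(0,\rho\tilde a)\ge0$. The common coordinates have weight 1 in all six measures. The upper bounds in (3.1) and (3.2) follow.

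**Step 4: The lower bounds.** Let $f$ be one of the six measures, and let $u$ be a target for $f(z_i)$, written as in (3.6). Put $B=2\max_{a'\in A}\|a'\|_1$. Step 3 gives $f(z_i)\le B\rho$. Therefore $u\le z_i+O(\rho)\mathbf 1$, and $\|u-z_i\|_\infty=O(\rho)$ if $f\in\bar{\mathcal F}^p$. The implied constants do not depend on $p$.

In (C), a common output gives $\alpha(1+\rho d_1)\le1+B\rho$, and a common input gives $\alpha(1-\rho d_1)\ge1-B\rho$. Hence $|\alpha-1|\le B\rho$ in both settings. The vector $b$ lies in a bounded set independent of $\rho$. For sufficiently small $\rho$, we thus have

$$\alpha\ge1-\varepsilon/2,\qquad b\le v_i+\delta\mathbf 1,\qquad\text{and}\qquad\|b-v_i\|_\infty\le\delta\ \text{ if }f\in\bar{\mathcal F}^p.$$

Since $b_a\le b$, (3.3) gives $\|a\|_p\ge\hat\mu_i^p$. If $f\in\bar{\mathcal F}^p$, then (3.5) and (3.4) give $\|a\|_p\ge\bar\mu_i^p$. The $m$-th coordinate of $b_a$ is positive, so $\lambda q_m\le b_m\le v_{im}+\gamma$. It follows that $\lambda\le\varepsilon/2$, and hence $d\ge(1-\varepsilon/2)a$.

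In (V), the common part of $u-z_i$ is $\rho d$, so $f(z_i)\ge\rho\|d\|_p$. In (C), it is a pair $(h,h')$ with $h+h'=2\alpha\rho d$. The symmetry and convexity of the norm give

$$f(z_i)\ge\|(h^+,h'^+)\|_p\ge2^{1/p}\Big\|\frac{h^++h'^+}{2}\Big\|_p\ge2^{1/p}\alpha\rho\|d\|_p.$$

In both settings, $f(z_i)\ge(1-\varepsilon/2)^2\sigma_p\rho\|a\|_p\ge(1-\varepsilon)\sigma_p\rho\|a\|_p$. □

We next find an exposed set in which different values of $p$ select different points. Let $I_1,\dots,I_K$ be pairwise disjoint nonempty closed intervals of $[1,\infty]$, where single points are allowed. Write $\nu_p(A')=\min_{a\in A'}\|a\|_p$, with $\nu_p(\emptyset)=\infty$.

**Proposition 3.2.** *For every positive integer $H$, there is an exposed set $A$ partitioned into sets $A_{kh}$ $(1\le k\le K,\ 1\le h\le H)$, each with one or two points, such that*

$$\nu_p(A_{k1})<\dots<\nu_p(A_{kH})<\nu_p\Big(A\setminus\bigcup_hA_{kh}\Big)\qquad\text{for all $k$ and all }p\in I_k.\tag{3.7}$$

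*Proof.* Let $\varphi_p(\theta)=\|(\theta,(3-\theta)/2)\|_p$ for $\theta\in[0,2]$. This function strictly decreases up to a point $\theta_p$ and strictly increases after it. We have $\theta_1=0$ and $\theta_\infty=1$. For $1<p<\infty$, differentiation gives

$$\frac{2\theta_p}{3-\theta_p}=2^{-1/(p-1)}.$$

Hence $\theta_p$ is strictly increasing in $p$.

Let $\theta_k^-\le\theta_k^+$ be the values of $\theta_p$ at the end points of $I_k$. Choose $\eta>0$ so small that the intervals $[\theta_k^--H\eta,\ \theta_k^++H\eta]$ are disjoint, that $\theta_k^++H\eta<2$, and that $\theta_k^--H\eta>0$ whenever $\theta_k^->0$. Put

$$\Theta_{kh}=\{\theta_k^--h\eta,\ \theta_k^++h\eta\},$$

omitting the first element if $\theta_k^-=0$.

Let $p\in I_k$. Since $\theta_p\in[\theta_k^-,\theta_k^+]$, the minimum of $\varphi_p$ over $\Theta_{kh}$ strictly increases with $h$. A point of $\Theta_{k'h}$ with $k'\ne k$ lies on one side of $\theta_p$, beyond the point of $\Theta_{kH}$ on that side. Its value therefore exceeds the minimum over $\Theta_{kH}$. The norms are continuous in $p$ and each $I_k$ is compact, so all these strict inequalities hold with a common margin $\Delta>0$.

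Take $0<\kappa<\min\{1,\Delta\}/8$, and let $A_{kh}=\{a(\theta)\mid\theta\in\Theta_{kh}\}$, where

$$a(\theta)=\Big(\theta,\ \frac{3-\theta}{2}-\kappa\theta^2\Big)\in R^2_{++}.$$

We have $\big|\|a(\theta)\|_p-\varphi_p(\theta)\big|\le4\kappa<\Delta/2$, which proves (3.7). Finally, $(1/2+2\kappa\theta',1)\cdot a(\theta)=3/2+\kappa(2\theta'\theta-\theta^2)$ is maximized only at $\theta=\theta'$. Thus $A$ is exposed. □

The two propositions yield the main result.

**Proposition 3.3.** *Assume (V) or (C). For each $k=1,\dots,K$, let $\pi_k$ be an admissible ranking of $z_1,\dots,z_L$, and let $\tau_k$ be an arbitrary ranking. There exist at most $2KL(4KL+1)$ reference DMUs such that, for every $k$ and every $p\in I_k$, both measures in $\hat{\mathcal F}^p$ realize $\pi_k$ and all four measures in $\bar{\mathcal F}^p$ realize $\tau_k$.*

*Proof.* Apply Proposition 3.2 with $H=2L$, so that $|A|\le4KL$. Let $i$ own the points of $A_{k,\pi_k(i)}$, labeled hidden, and the points of $A_{k,L+\tau_k(i)}$, labeled visible.

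Let $p\in I_k$. By admissibility, $v_j\le v_i$ implies $\pi_k(j)\ge\pi_k(i)$. It follows from (3.7) that

$$\hat\mu_i^p=\nu_p(A_{k,\pi_k(i)}),\qquad\bar\mu_i^p=\nu_p(A_{k,L+\tau_k(i)}).$$

By compactness, there is $\varepsilon\in(0,1)$ such that $\nu_p(A_{kh})<(1-\varepsilon)\nu_p(A_{k,h+1})$ for all $k$, all $h<H$ and all $p\in I_k$. Proposition 3.1 with this $\varepsilon$ completes the proof. □

Proposition 3.3 limits any further improvement of Propositions 3.1 and 3.3 of [1]. Consider a condition on strict rankings that refers only to the data of the ranked DMUs and is unaffected by appending common variables. If $\hat f^p$ or $\hat f^{wp}$ satisfies the condition on all VRTS data sets, or on all CRTS data sets, then every admissible ranking satisfies it. Such a condition therefore adds nothing to weak monotonicity.

The gaps between the intervals $I_k$ may be arbitrarily short. They cannot be removed, because the scores are continuous in $p$ and a ranking can change only through a tie.

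The result also covers the side-constrained measure $\hat f_x^{wp}$ of [1], provided that we are in setting (V) with two common outputs. This measure adds to $\hat f^{wp}$ the requirement that the target use no less of any input, so $\hat f_x^{wp}\ge\hat f^{wp}$. The points $u_a$ used in Step 3 meet the requirement. Hence (3.1) holds for $\hat f_x^{wp}$, and it realizes $\pi_k$ on $I_k$.

If the same scores are wanted for all $p$, then their ratios can be prescribed as well. The only restrictions are weak monotonicity and the obvious inequality $\hat f^p\le\bar f^p$.

**Proposition 3.4.** *Assume (V) or (C). Let $0<\hat s_i\le\bar s_i$ for $i=1,\dots,L$, where $\hat s_i\le\hat s_j$ whenever $v_i\ge v_j$. For every $\varepsilon>0$, there exist reference DMUs and $\rho>0$ such that, for all $i$ and all $p\in[1,\infty]$,*

$$\Big|\frac{f(z_i)}{\sigma_p\rho}-\hat s_i\Big|\le\varepsilon\quad(f\in\hat{\mathcal F}^p),\qquad\Big|\frac{f(z_i)}{\sigma_p\rho}-\bar s_i\Big|\le\varepsilon\quad(f\in\bar{\mathcal F}^p).$$

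*Proof.* Choose $2L$ distinct positive numbers $\theta$, one within $\varepsilon/4$ of each $\hat s_i$ and one within $\varepsilon/4$ of each $\bar s_i$. Let $C$ exceed all their squares, and take $\kappa>0$ with $\kappa C\le\varepsilon/4$. The points $(\theta,\kappa(C-\theta^2))$ form an exposed set, with coefficient vectors $(2\kappa\theta,1)$. Every $p$-norm of such a point is within $\varepsilon/4$ of $\theta$.

Let $i$ own the point for $\hat s_i$, labeled hidden, and the point for $\bar s_i$, labeled visible. The assumptions give $|\hat\mu_i^p-\hat s_i|\le\varepsilon/2$ and $|\bar\mu_i^p-\bar s_i|\le\varepsilon/2$. Now apply Proposition 3.1 with a sufficiently small relative error. □

In particular, (2.4) can fail by an arbitrarily large factor, simultaneously for all $p$ and all six measures.

## 4. Limitation of Rankings with Fewer Common Variables

This section treats the unweighted measures. We show that the convexity of $T$ restricts the scores of $\hat f^p$ when there is only one common variable. We then show that the rankings are nevertheless unrestricted under VRTS if no ranked DMU dominates another.

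### 4.1. Strict monotonicity in all but one of the variables

**Proposition 4.1.** *Assume VRTS or CRTS, and let $1\le p<\infty$. If $z,z'\in T$, $z\ge z'$, and $z_l>z'_l$ for all but at most one index $l$, then $\hat f^p(z)<\hat f^p(z')$.*

*Proof.* Choose $j$ such that $z_l>z'_l$ for all $l\ne j$. Suppose that $\hat f^p(z)\ge\hat f^p(z')$, and let $u$ be a target for $z'$. Then $(u-z)^+\le(u-z')^+$, while $\|(u-z)^+\|_p\ge\|(u-z')^+\|_p$. Since $p<\infty$, the two vectors are equal. Thus $u_l\le z'_l<z_l$ for all $l\ne j$. Since $z$ does not dominate $u$, we have $u_j>z_j$. Consequently,

$$\hat f^p(z)\ge\hat f^p(z')=u_j-z_j>0.\tag{4.1}$$

For $\lambda\in(0,1)$, take $u^\lambda\in E$ with $u^\lambda\ge(1-\lambda)u+\lambda z$. These points lie in a compact subset of $T$. Every limit point as $\lambda\to0$ is at least $u$, and hence equals $u$. For small $\lambda$, we therefore have $u_l<u_l^\lambda<z_l$ for all $l\ne j$. The efficiency of $u$ then implies $u_j^\lambda<u_j$. This gives $\hat f^p(z)\le(u_j^\lambda-z_j)^+<u_j-z_j$, contrary to (4.1). □

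By Proposition 2.1, the number of exceptional indices cannot be raised to two. For $n=2$, the conclusion is strong monotonicity; see [2] for earlier results on special classes of models.

### 4.2. An admissible ranking that cannot be realized

**Proposition 4.2.** *Let $p\in[1,\infty]$, and fix $m$ variables including at least one input and one output. There are $3m+8$ distinct positive activities in $R^m$ and an admissible ranking of them with the following property. If at most one common variable is appended, then no choice of reference DMUs makes $\hat f^p$ realize this ranking, under either VRTS or CRTS.*

*Proof.* The argument uses only the convexity of $T$ and the existence of targets, so it is invariant under translation. We may therefore give the activities without regard to sign and translate them afterwards to make them positive. We also translate the common coordinate to 0. The case without a common variable follows by replacing $T$ with $T\times(-\infty,0]$.

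Let $\delta=2^{1/p}-1$ if $p<\infty$, and $\delta=1$ if $p=\infty$. The *block* with center $d\in R^m$ is the ordered list

$$d+\mathbf 1,\quad d,\quad d^1,\ \dots,\ d^m,\qquad\text{where }d^l=d+\mathbf 1-(1+\delta)e_l.$$

We use the three blocks with centers

$$c_0=0,\qquad c_1=(7,-3,2,\dots,2),\qquad c_2=(-3,7,2,\dots,2),$$

and the two points $g=(10,-10,0,\dots,0)$ and $g'=g-e_1/2$. The ranking places $g$ first, then the blocks of $c_0$, $c_1$ and $c_2$ in this order, and $g'$ last.

Each block lies in $d+[-1,1]^m$. The first two coordinates thus show that there is no dominance between different blocks, or between a block and $\{g,g'\}$. Within a block, only $d+\mathbf 1$ dominates other members. Hence the ranking is admissible.

Suppose that the ranking is realized, and write $F(v)=\hat f^p(v,0)$. By (2.3), $F$ is 1-Lipschitz in the $p$-norm. Every member $v$ of a block therefore satisfies

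$$0\le F(g)<F(v)<F(g')\le F(g)+\tfrac12.\tag{4.2}$$

Put $r=0$ if $p<\infty$, and $r=F(g)$ if $p=\infty$. For a center $d$, let $(u,s)\in E$ be a target for $(d,0)$, where $u\in R^m$ and $s\in R$. We claim that

$$\|u-d-r\mathbf 1\|_\infty<1,\qquad F(d+\mathbf 1)\le s\le F(d).\tag{4.3}$$

The inequality $s\le F(d)$ is immediate from (2.3).

First, let $p<\infty$ and put $w=(u-d)^+$. Since $F(d^l)>F(d)$, we have

$$\|(u-d^l)^+\|_p>\|w\|_p\qquad(l=1,\dots,m).\tag{4.4}$$

If $u_l\le d_l-\delta$, then $(u-d^l)^+\le w$, contrary to (4.4). Thus $u>d-\mathbf 1$.

Let $W=w_j$ be the largest coordinate of $w$. Suppose that $W\ge1$, and take $l\ne j$. The $j$-th coordinate of $(u-d^l)^+$ is $W-1$, and its $l$-th coordinate is at most $w_l+\delta$. Its other coordinates do not exceed those of $w$. Since $t\mapsto(t+\delta)^p-t^p$ is nondecreasing on $[0,\infty)$, (4.4) gives

$$0<(w_l+\delta)^p-w_l^p+(W-1)^p-W^p\le(W+\delta)^p+(W-1)^p-2W^p.$$

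However, the convex function $t\mapsto(1+\delta t)^p+(1-t)^p$ equals 2 at $t=0$ and at $t=1$. It is therefore at most 2 at $t=1/W$, a contradiction. Hence $u<d+\mathbf 1$. This implies $F(d+\mathbf 1)\le s^+$, and $F(d+\mathbf 1)>0$ by (4.2). So (4.3) holds.

Next, let $p=\infty$. By (4.2), we have $u\le d+F(d)\mathbf 1<d+(r+1)\mathbf 1$. If $u_l\le d_l+F(d)-1$ for some $l$, then the point $(u,s)$ shows that $F(d^l)\le F(d)$, contrary to the ranking. Thus $u>d+(r-1)\mathbf 1$. Moreover,

$$F(d+\mathbf 1)\le\max\{s,\ F(d)-1,\ 0\},$$

and (4.2) shows that $F(d+\mathbf 1)$ exceeds the last two terms. So (4.3) holds in this case too.

Finally, let $(u^k,s^k)$ be the target for the center $c_k$. Since $(c_1+c_2)/2=2\cdot\mathbf 1$, it follows from (4.3) and the ranking that

$$\frac{u^1+u^2}{2}>(r+1)\mathbf 1>u^0,\qquad\frac{s^1+s^2}{2}\ge\min\{F(c_1+\mathbf 1),F(c_2+\mathbf 1)\}>F(c_0)\ge s^0.$$

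The midpoint of $(u^1,s^1)$ and $(u^2,s^2)$ belongs to $T$ and dominates $(u^0,s^0)\in E$. This is a contradiction. □

Propositions 3.3 and 4.2 determine the threshold under VRTS. For every $p$, exactly two common variables are needed for $\hat f^p$ to realize all admissible rankings of all sets of DMUs.

### 4.3. DMUs without dominance relations

The blocks in Proposition 4.2 contain dominated DMUs. Without such DMUs, one common variable is enough.

**Proposition 4.3.** *Assume VRTS. Let $v_1,\dots,v_L$ and $I_1,\dots,I_K$ be as in Section 3, suppose that no $v_i$ dominates another, and append one common variable. For arbitrary rankings $\pi_1,\dots,\pi_K$, there exist reference DMUs such that $\hat f^p$, $\bar f^p$ and $\bar f^p_{xy}$ realize $\pi_k$ for every $k$ and every $p\in I_k$.*

*Proof.* Take $A$ from the proof of Proposition 3.2 with $H=L$, and let $i$ own the points of $A_{k,\pi_k(i)}$. Put $b_a=v_{i(a)}+\rho(a_1e_1+a_2e_m)$, and let $\xi_a$ be the first coordinate of $b_a$. The numbers $a_1$ are distinct, so the $\xi_a$ are distinct and negative for small $\rho>0$. Since $v_j\not\le v_i$ for $j\ne i$, we can also fix $\rho$ so small that

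$$\|(b_a-v_i)^+\|_\infty>\rho\max_{a'\in A}\|a'\|_1\qquad\text{whenever }i(a)\ne i.\tag{4.5}$$

For a small $\kappa\in(0,1)$ and a large $Q$, we use two kinds of reference DMUs. The first kind is $u_a=(b_a,\ o+\kappa(1-\exp\xi_a))$. The second kind is the midpoint of two different $u_a$, with its $m$-th coordinate raised to $Q$. Each $z_i$ is dominated by the $u_a$ that it owns.

Among the reference DMUs, $u_a$ uniquely maximizes $z\mapsto\kappa\exp(\xi_a)z_1+z_{m+1}$, so it is efficient. The exchange argument of Step 2 in the proof of Proposition 3.1 also applies. Every $u\in E$ thus has the form $(1-\lambda)u_a+\lambda g$, where $g$ is a convex combination of DMUs of the second kind.

Let $p\in I_k$, and put $\nu=\nu_p(A_{k,\pi_k(i)})$. The points owned by $i$ give

$$\hat f^p(z_i)\le\bar f^p(z_i)\le\bar f^p_{xy}(z_i)\le\rho\nu+\kappa.$$

If $u$ is a target for $\hat f^p(z_i)$, then $\lambda Q\le u_m\le v_{im}+\hat f^p(z_i)$, so $\lambda=O(1/Q)$. The $m$-th coordinate of $g$ exceeds that of $u_a$, and its other coordinates are bounded independently of $Q$. Hence $u\ge u_a-O(1/Q)\mathbf 1$. By (4.5) and (3.7),

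$$\hat f^p(z_i)\ge\|(b_a-v_i)^+\|_p-O(1/Q)\ge\rho\nu-O(1/Q),$$

uniformly in $p$. The inequalities (3.7) have a uniform margin, so the assertion holds for small $\kappa$ and large $Q$. □

The case $m=2$ shows that three variables in total already allow the ranking to depend arbitrarily on the interval $I_k$ containing $p$.

## 5. Conclusions and Future Research

This study has determined the strict rankings that the measures $\hat f^p$ and $\hat f^{wp}$ of Ando et al. [1] can give to DMUs with two common variables under VRTS, or with two common inputs and two common outputs under CRTS. They are exactly the rankings consistent with dominance. In these settings, the ranking for one value of $p$ places no restriction on the ranking for another value, or on the ranking by the unmodified measure. For $\hat f^p$ under VRTS, the number two is the best possible. On the positive side, for finite $p$, $\hat f^p$ is strictly monotonic when all but at most one of the variables change strictly.

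These are worst-case results. The reference DMUs depend on the prescribed rankings, some of them have very large outputs, and the score differences in Proposition 3.3 may be small. The results do not tell how often rankings change with $p$ on observed data.

Under CRTS, we have shown only that the required number of common variables lies between two and four. Its exact value is open. Section 4 does not cover the unit invariant measures. The range-adjusted variant in [1], whose weights depend on the reference DMUs, also remains to be studied.
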